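# Lower Bounds for $k$-Nearest Neighbour Search via Rank-Based Composite Indices

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic Continuous Indexing (DCI) ranks the data along $M$ independent random directions and retrieves candidate neighbours in the order given by a fixed monotone function of their ranks. We study how far this strategy can be taken. Fix $M$ and the intrinsic dimension $d'>1$ at the query. Up to logarithmic factors, write $k(n/k)^{\alpha}$ for the worst-case number of candidates needed for exact search with arbitrarily small constant failure probability. We show that DCI has exponent exactly $\alpha=(1-1/d')^2$ whenever its composite indices have at least two members. We then construct datasets showing that *every* fixed monotone rule has $\alpha\ge 1-(2\lceil\sqrt M\rceil-1)/d'$ and $\alpha>0$. In contrast, ordering by projected distance gives $\max(0,1-M/d')$. Ordering by the product of the ranks nearly matches our lower bound. With $M$ directions, its exponent is at most that of any such rule with at most $M-\sqrt M$ directions, and it is exactly optimal when $M$ is a square and $d'$ is large enough.

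## 1 Introduction

In high-dimensional nearest neighbour search, each distance computation is expensive, so an index is judged largely by the number of candidate points it passes to exhaustive search. DCI (Li & Malik, 2016) selects candidates using ranks alone. Each *simple index* ranks the points by their distance to the query along a random direction, and a *composite index* releases a point once all $m$ of its simple indices have reached it. At intrinsic dimension $d'>1$, the published bound on the number of candidates is $O(k(n/k)^{1-1/d'})$.

This exponent does not depend on $m$, so it shows no benefit from composite indices. The analysis could be loose, or the maximum could be a poor way to combine ranks, or every way of combining ranks into a score could be limited. We show that all three are true.

We consider all rules that retrieve points in order of a monotone function of their $M$ ranks, fixed before the directions are drawn. The number $M$ is a constant, and intrinsic dimension is measured at the query. For $j<d'$, define
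$$e(j,h)=\frac{(d'-1)(d'-j)}{d'\,(d'+h-2)}.$$
The table gives worst-case exponents of $n/k$ for arbitrarily small constant failure probability. Maxima are over integers $1\le j\le M$ with $j<d'$.

| Retrieval order | Exponent | $d'=10,\ M=12$ |
|---|---|---|
| DCI, published bound | $\le 1-1/d'$ | $\le0.9$ |
| DCI with $m\ge2$ (Theorem 8) | $=(1-1/d')^2$ | $0.81$ |
| Product of ranks (Theorem 6) | $\le\max_j e(j,M/j)$ | $\le0.525$ |
| Every fixed monotone rule (Theorem 4) | $\ge\max_j e(j,\lceil M/j\rceil)$ | $\ge0.525$ |
| Projected distances (Li & Malik, 2017) | $\le\max(0,1-M/d')$ | $0$ |

The main result is the lower bound for all rules. To halve the exponent, a rank-based rule needs $\Omega(d'^2)$ directions, while about $d'/2$ suffice with projected distances. No fixed number of directions brings the exponent to zero. A lower bound of the form $1-O(\sqrt M)/d'$ also holds with probability $0.99$, so tolerating frequent failure does not remove the obstacle.

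The hard dataset behaves like a Condorcet cycle in voting. On a logarithmic scale, the ranks of many distant points are bounded by a cyclic shift of the ranks of the true neighbours, and no score can increase all the way around a cycle.

## 2 Related Work

The closest work is DCI and its successor, Prioritized DCI (Li & Malik, 2017). The latter advances the simple indices in order of projected distance, and its stated candidate bound is $O(k\max(\log(n/k),(n/k)^{1-m/d'}))$. We know of no earlier lower bound that separates the two, or of a bound for DCI below exponent $1-1/d'$. Both use a variant of the expansion rate of Karger & Ruhl (2002). Their analyses, like our basic estimates, sum ratios of distances in the manner of Dasgupta & Sinha (2015).

Monotone aggregation of sorted lists was studied by Fagin, Lotem & Naor (2003), whose threshold algorithm we use to enumerate points. Fagin, Kumar & Sivakumar (2003) proposed the median rank over random projections for similarity search. A corrigendum (Andoni et al., 2008) showed that its $(1+\epsilon)$-approximation guarantee fails for ranks and holds for projected distances. The idea of using repeated points to distort ranks appears in that counterexample, which concerns the top choice of one rule. Our construction applies to all monotone rules at once, including the Borda count and reciprocal rank fusion (Cormack et al., 2009), and forces polynomially many candidates. The product of ranks is itself a standard statistic (Breitling et al., 2004).

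Other methods use projections in ways our lower bound does not cover. Kleinberg (1997) compares points by pairwise majority. SRS (Sun et al., 2014) searches by projected distance, and our stopping condition follows the idea of its early termination test. Lower bounds are also known for list-of-points data structures (Andoni et al., 2017) and external-memory indexing (Goswami et al., 2020). These address different models and do not compare ranks with distances.

## 3 Algorithm

The dataset consists of $n$ points in $\mathbb R^d$, and we place the query at the origin. Let $u_1,\dots,u_M$ be independent standard Gaussian vectors, which give the same ranks as uniformly random unit vectors. In simple index $l$:

- the *offset* of a point $p$ is $x_l(p)=|\langle p,u_l\rangle|$;
- its *rank* $\rho_l(p)\in[n]$ is its place in increasing order of offset, with ties broken by a fixed convention;
- $S_l(\tau)$ is the number of points with offset at most $\tau$.

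A *rule* is a function $F:[n]^M\to\mathbb R$ that is nondecreasing in each argument. It may depend on $n$, $k$ and $d'$. We round real arguments down and clip them to $[1,n]$. The *score* of $p$ is $F(\rho_1(p),\dots,\rho_M(p))$. DCI with $L$ composite indices of size $m$ has $M=mL$, and a point becomes a candidate in the round given by the score
$$F_{\rm DCI}(\rho)=\min_{\text{composite indices }I}\ \max_{l\in I}\rho_l .$$

The *cost* $C_F$ is the number of points whose score is at most the largest score of a true $k$-nearest neighbour. This counts the candidates retrieved if the search stops at the ideal score, so our lower bounds do not depend on a stopping condition. Breaking ties between scores monotonically just gives another rule.

For upper bounds we use the following procedure.

> **Algorithm 1** Retrieval with rule $F$ and failure probability $\epsilon$
>
> 1. Set $z\leftarrow\sqrt{2\ln(4kM/\epsilon)}$ and $\hat r\leftarrow\infty$.
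> 2. For each point $p$, in nondecreasing order of score:
>    - If its score exceeds $F(S_1(z\hat r),\dots,S_M(z\hat r))$, go to step 3.
>    - Otherwise retrieve $p$ and compute its distance. If at least $k$ points have been retrieved, set $\hat r$ to the $k$th smallest distance so far.
> 3. Return the $k$ closest retrieved points.

### 3.1 Properties of Ranks under Random 1D Projection

We first show that widening a slab around the query usually increases its population almost proportionally, provided the narrow slab is filled by distant points. Here $H_n=\sum_{i\le n}1/i$, we omit the subscript $l$, and $0/0=0$.

**Lemma 1.** *Let $0<2z\le\tau$, and let $W$ be the set of data points at distance at least $\tau$ from the query. If $S^W(z)$ counts the points of $W$ with offset at most $z$, then*
$$\mathbb E\left[S^W(z)/S(\tau)\right]\le 14H_n\,z/\tau .$$

*Proof.* Let $u'$ be an independent copy of $u$. Put $A_p=(\langle p,u\rangle^2+\langle p,u'\rangle^2)^{1/2}$ and $V=\{p:A_p\ge\tau\}$. Given $u$, each $p\in W$ lies in $V$ with probability at least $\Pr(|\langle p,u'\rangle|\ge\|p\|)>0.3$. It therefore suffices to show that $\mathbb E[S^V(z)/S(\tau)]\le4H_n/K$, where $K=\tau/z\ge2$.

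Rotating the pair $(u,u')$ preserves both its law and $V$. So we may fix the pair and average over the directions $u\cos\phi+u'\sin\phi$, with $\phi\in\mathbb R/\pi\mathbb Z$. The offset of $p$ is then $A_p|\sin(\phi-\phi_p)|$ for some $\phi_p$.

For $p\in V$, the offset is at most $z$ exactly on the arc $I_p$ with centre $\phi_p$ and half-length $\ell_p=\arcsin(z/A_p)$. By convexity, $K\ell_p\le\arcsin(\tau/A_p)\le\pi/2$. Hence the offset is at most $\tau$ within distance $K\ell_p$ of $\phi_p$.

Let $J_p$ be the arc with centre $\phi_p$ and half-length $K\ell_p/4$. Order $V$ by nonincreasing $\ell_p$, and let $n_p(\phi)$ count the points $p'$ up to and including $p$ with $\phi\in J_{p'}$. If $\phi\in J_p\cap J_{p'}$ for such a $p'$, then every $\psi\in I_p$ is within
$$\ell_p+K\ell_p/4+K\ell_{p'}/4\le K\ell_{p'}$$
of $\phi_{p'}$. Writing $S_\psi$ for the count at angle $\psi$, we get $S_\psi(\tau)\ge n_p(\phi)$ for all $\psi\in I_p$ and $\phi\in J_p$. Thus
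$$\sum_{p\in V}\int_{I_p}\frac{d\psi}{S_\psi(\tau)}\le\frac4K\sum_{p\in V}\int_{J_p}\frac{d\phi}{n_p(\phi)}\le\frac{4\pi H_n}{K}.$$
The last step holds because, at each $\phi$, the successive arcs containing $\phi$ contribute $1,\frac12,\frac13,\dots$. Dividing by $\pi$ completes the proof. ∎

### 3.2 Data Density

Let $B(r)$ be the set of data points within distance $r$ of the query.

**Definition 2.** An *instance of intrinsic dimension $d'>1$* is a dataset and query such that the $k$th nearest neighbour is at positive distance, the $(k+1)$st is strictly farther, and
$$|B(r)|\ge k\ \Longrightarrow\ |B(\gamma r)|\le2|B(r)|,\qquad \gamma=2^{1/d'}.$$

The displayed condition is Li and Malik's local relative sparsity $(k,\gamma)$ at the query, which is what their proofs use. Their global version imposes it at every point of $\mathbb R^d$. That is impossible for a set of more than $2k$ distinct points, since from a distant generic point all distances are distinct and within a factor $\gamma$ of each other.

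We write $N=n/k$ and $\theta=1-1/d'$. Implicit constants may depend on $M$, $d'$, the probability parameters and the integers $j,h$ below, but not on $n$, $k$ or $d$. The notation $\tilde O$ hides a factor $(\log n)^{O(M)}$.

Scale the data so that the $k$th neighbour is at distance 1, and let $w_p=\min(1,1/\|p\|)$. Then $|B(r)|\le2kr^{d'}$ for $r\ge1$, so the $i$th largest $w_p$ is at most $(2k/i)^{1/d'}$. For every $\tau\ge1$ and every set $A$ of data points, it follows that
$$\Pr(x_l(p)\le\tau)\le\tau w_p,\qquad \sum_{p\in A}w_p\le\frac{2k}{\theta}\left(\frac{|A|}{k}\right)^{\theta},\qquad \sum_pw_p^{d'}\le2kH_n. \tag{1}$$
In particular, the expected number of points with all $M$ offsets at most $z$ is at most $z^M\sum_pw_p^M=\tilde O(kN^{\max(0,1-M/d')})$. This is the last row of the table.

All our lower bounds come from one construction. Its proof, and the proofs of the remaining results, are in the supplementary material.

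**Lemma 3.** *Fix $M$, positive integers $j<d'$ and $h$, a positive probability vector $(\mu_0,\dots,\mu_{h-1})$, and $\delta>0$. For all $n,k$ with $N$ large enough, there are an instance in $\mathbb R^{j+1}$, numbers $1\le P_0<\dots<P_h$, and a function $\lambda$ with $\Pr(\lambda(u)=i)=\mu_i$, with the following property. Write $\lambda_l=\lambda(u_l)$ for the level of index $l$. With probability at least $1-\delta$:*

*(a) Every true neighbour has rank greater than $P_{\lambda_l}$ in each index $l$.*

*(b) For every $J\subseteq[M]$ with $|J|\le j$, there are $\Omega(kN^{e(j,h)})$ points whose rank is at most $P_0$ in each index $l\in J$ and at most $P_{\lambda_l+1}$ in each index $l\notin J$.*

Intuitively, an index of level $i$ places a cluster of about $P_i$ points just ahead of the true neighbours. A point at distance $r$ is lucky with probability about $1/r$ and then overtakes the whole cluster. When it is unlucky, it falls behind by a factor of only $O(r)$, which is one level. Luck in $j$ indices lowers the exponent by about $j/d'$, and making room for $h$ levels lowers it by about $h/d'$. A cycle appears as soon as $jh\ge M$.

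### 3.3 Fixed Rules

The *exponent* of a rule is the infimum of all $\alpha$ such that, for each fixed $\epsilon>0$ and on every instance, $C_F=\tilde O(kN^\alpha)$ with probability at least $1-\epsilon$.

**Theorem 4.** *Let $j<d'$ and $h$ be positive integers with $jh\ge M$, and let $\delta>0$. Let $\beta>0$ be the probability that no value occurs more than $j$ times in $M$ independent uniform draws from $h$ values. For $N$ large enough, there is an instance on which each rule $F$ has*
$$C_F=\Omega\big(kN^{e(j,h)}\big)$$
*with probability at least $\beta/h-\delta$. If $F$ is symmetric in its arguments, the probability is at least $\beta-\delta$.*

So every rule has exponent at least $e(j,\lceil M/j\rceil)$ for each $j<d'$. Taking $j=1$ shows that the exponent is positive, even in the plane. For integers $h\ge1$,
$$e(j,h)=\Big(1-\frac j{d'}\Big)\Big(1-\frac{h-1}{d'+h-2}\Big)\ge1-\frac{j+h-1}{d'}. \tag{2}$$
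Taking $j=h=\lceil\sqrt M\rceil$ gives the bound in the abstract. If this $j$ is at least $d'$, that bound is trivial.

The probability in Theorem 4 can be small when $M$ is large. A change of constant makes it close to 1.

**Theorem 5.** *Let $0<\delta<1$ and $\kappa=4\sqrt{M\ln(4/\delta)}$. For $N$ large enough, there is an instance on which each rule has $C_F=\Omega(kN^{1-\kappa/d'})$ with probability at least $1-\delta$.*

Next we turn to upper bounds. Let $\alpha(M)$ be the maximum of $e(j,M/j)$ over integers $1\le j\le M$ with $j<d'$.

**Theorem 6.** *Let $F(\rho)=\prod_l\rho_l$. On every instance, with probability at least $1-\epsilon$, Algorithm 1 returns the true $k$-nearest neighbours, and both $C_F$ and the number of retrieved points are $\tilde O(kN^{\alpha(M)})$.*

The upper and lower bounds differ only in the rounding of $M/j$.

**Corollary 7.** *Every rule on at most $M-\sqrt M$ indices has exponent at least $\alpha(M)$. If some $j$ attaining $\alpha(M)$ divides $M$, then $\alpha(M)$ is exactly the best exponent of a rule on $M$ indices. In particular, if $M$ is a square and $d'$ is large enough in terms of $M$, the best exponent is*
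$$\Big(1-\frac{\sqrt M}{d'}\Big)\frac{d'-1}{d'+\sqrt M-2}.$$

For DCI itself, the second simple index in a composite index improves the exponent, and further ones do not.

**Theorem 8.** *Let $F=F_{\rm DCI}$ with fixed $m\ge2$ and $L\ge1$. On every instance, with probability at least $1-\epsilon$, Algorithm 1 is correct, and both $C_F$ and the number of retrieved points are $O(kN^{\theta^2}\log2k)$. For $N$ large enough, there is an instance in the plane on which $C_F=\Omega(kN^{\theta^2})$ with probability at least $1/5$.*

**Theorem 9.** *Store the simple indices as balanced search trees with subtree sizes. With probability at least $1-\epsilon$, Algorithm 1 then runs in time $\tilde O(dkN^{\theta^2}+kN^\theta)$ for the DCI rule with $m\ge2$, and in time $\tilde O(dkN^{\alpha(M)}+kN^\theta)$ for the product rule.*

### 3.4 Adaptive Retrieval

The lower bounds need the rule to be fixed before the directions are drawn. For each vector $t$ of $M$ powers of two in $[1,2n)$, define the *box* $\{p:\rho_l(p)\le t_l\text{ for all }l\}$. Retrieving the boxes in increasing order of cardinality uses only ranks, but adapts to the rankings actually observed.

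**Theorem 10.** *On every instance, with probability at least $1-\epsilon$, this order reaches all true neighbours within its first $\tilde O(kN^{\max(0,1-M/d')})$ points.*

This bounds the number of candidates only, not the time needed to order the boxes. It shows that the rankings contain enough information to match projected distances, and that the loss comes from scoring each point by a fixed function of its own ranks.

## 4 Conclusion

We determined the candidate exponent of DCI and, up to the rounding of $M/j$, the best exponent of any fixed monotone rule on $M$ random projections. At large intrinsic dimension, the best such rule lowers the exponent by about $2\sqrt M/d'$, whereas projected distances lower it by $M/d'$. We leave open the exact optimum when no maximizing $j$ divides $M$. We also leave open whether the bounds change if expansion is bounded around every data point as well as at the query.

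---

# Supplementary Material

We begin with two intermediate results for the upper bounds, and then prove the statements of the paper in order. Throughout, the $k$th neighbour is at distance 1, $z\ge1$ is as in Algorithm 1, and $T_l=S_l(z)$. By (1),
$$\mathbb E\,T_l=O(zkN^\theta).\tag{3}$$
Let $U_F$ be the number of points with score at most $F(T_1,\dots,T_M)$.

**Lemma 11.** *With probability at least $1-\epsilon/2$, every true neighbour has rank at most $T_l$ in each index $l$. In that case $C_F\le U_F$, and Algorithm 1 is correct and retrieves at most $U_F$ points.*

*Proof.* Each of the $kM$ offsets of true neighbours exceeds $z$ with probability at most $2e^{-z^2/2}=\epsilon/(2kM)$. Suppose none does. Then the rank bounds hold, and the neighbours have scores at most $F(T_1,\dots,T_M)$. Since $\hat r\ge1$ at all times, the algorithm cannot stop before retrieving them. By the time it meets a score above $F(T_1,\dots,T_M)$, it has $\hat r=1$, and so it stops. ∎

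**Lemma 12.** *Fix $\delta>0$. On every instance, there are a number $1\le\Lambda=O(\log^3n)$ and numbers $0<s_p\le N^{1/d'}$ with $\sum_ps_p^{-d'}\le3kH_n$ for which the following holds. Each index $l$ has an event $\mathcal G_l$, determined by $u_l$ and of probability at least $1-\delta$, such that for all $p$,*
$$\Pr(\mathcal G_l,\ \rho_l(p)\le KT_l)\le16\Lambda K/s_p\qquad(K\ge1),\tag{4}$$
$$\Pr(\mathcal G_l,\ \rho_l(p)\le KT_l)\le\Lambda KN^\theta/s_p^{d'}\qquad(K>0).\tag{5}$$

*Proof.* Omit the subscript $l$, and define
$$s_p^{-d'}=w_p^{d'}+k\,\mathbb E[1/\rho(p)].$$
This is at least $1/N$. Its sum over $p$ is at most $3kH_n$, by (1) and because the ranks form a permutation. We also have $w_p\le1/s_p$, and Markov's inequality gives
$$\Pr(\rho(p)\le kt)\le t\,s_p^{-d'}\qquad(t>0).\tag{6}$$

Let $\tau$ be a power of two in $[2z,N^{1/d'}]$. Split the points counted by $T$ according to whether their distance is at least $\tau$. Lemma 1 controls the far part. By (1), the near part has expectation $O(zk\tau^{d'-1})$. Apply Markov's inequality to both parts for each of the $O(\log n)$ values of $\tau$, and also to (3). For some $\Lambda\ge z$ with $\Lambda=O(z\log^2n)$, we obtain an event $\mathcal G$ of probability at least $1-\delta$ on which
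$$T\le\Lambda kN^\theta\quad\text{and}\quad T\le\Lambda\big(S(\tau)/\tau+k\tau^{d'-1}\big)\ \text{ for all such }\tau.$$
The first inequality and (6) give (5).

For (4), let $\tau$ be the power of two in $[4\Lambda K,8\Lambda K)$. We claim that on $\mathcal G$,
$$\rho(p)\le KT\ \Longrightarrow\ x(p)\le\tau\ \text{ or }\ \rho(p)\le k\tau^{d'}.$$
If $\tau>N^{1/d'}$, the second alternative always holds. Otherwise, if $\rho(p)\le KT$ and $x(p)>\tau$, then
$$\rho(p)>S(\tau)\ge\tau T/\Lambda-k\tau^{d'}\ge4\rho(p)-k\tau^{d'},$$
which proves the claim. Put $y=\tau/s_p$. By (1) and (6), the probability in (4) is at most $\min(1,y+y^{d'})\le2y$. ∎

**Proof of Lemma 3.** We use a small constant $a\in(0,1/2)$, the constant $b=a^{-2d'}+12a^{-4}$, and positive constants $c,\eta$ that are small in terms of $a$ and the fixed parameters.

*The dataset.* Let $t=\lfloor\log_2N\rfloor$ and $R=\gamma^t$, so that $R^{d'}=2^t$. Let $r$ be the largest integer power of $\gamma$ with
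$$r\le cR^{(d'-1)/(d'+h-2)}.$$
Then $r\le cR$, $r\to\infty$ as $N\to\infty$, and $r^{d'-j}=\Theta(N^{e(j,h)})$. Set
$$P_i=kr^{d'-1}(br)^i\qquad(0\le i\le h).$$

We put $k$ points at radius 1 and $k2^{i-1}$ points at radius $\gamma^i$ for $1\le i\le t$. The remaining $n-k2^t<k2^t$ points go at radius $\gamma^{t+1}$. Any such arrangement satisfies Definition 2, and $|B(y)|\le ky^{d'}$ for all $y\ge1$. The points are of three kinds.

- *Cloud.* The shell of radius $r$ consists of $r^{d'}/2$ independent uniform points on that sphere in $\mathbb R^{j+1}$, each repeated $k$ times.
- *Ring.* Divide $[0,\pi)$ into consecutive arcs of lengths $\pi\mu_0,\dots,\pi\mu_{h-1}$. Let $Q=\lceil4R/a^2\rceil\le5R/a^2$. In the plane of the first two coordinates, take $Q$ *sites* at radius $R$ and angles $0,\pi/Q,\dots,(Q-1)\pi/Q$. Put $\lceil P_i\rceil$ points at each site in arc $i$.
- *Ray.* All other points, including the true neighbours, lie on the positive first coordinate axis.

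For small $c$, the ring fits in its shell, because its size is at most
$$2QP_{h-1}\le10a^{-2}b^{h-1}c^{d'+h-2}\,kR^{d'}\le kR^{d'}/2 .$$

*Levels.* Let $\phi(u)\in\mathbb R/\pi\mathbb Z$ be the angle of the line in the ring's plane that is orthogonal to $u$. It is uniformly distributed. Let $\lambda(u)$ be the number of the arc containing it. Call $u$ *regular* if

- its first coordinate has absolute value at least $a$, and $\|u\|\le1/a$; and
- $\phi(u)$ is at distance at least $a$ from every arc endpoint and at least $a/Q$ from every site.

The probability of being regular tends to 1 as $a\to0$, uniformly in $Q$. Fix $a$ so that all $M$ directions are regular with probability at least $1-\delta/3$, and condition on such directions.

For a regular $u$, every ray point has offset at least $a$. A site at angular distance $\Delta\le\pi/2$ from $\phi(u)$ has offset in the interval
$$\big[\tfrac2\pi aR\Delta,\ R\Delta/a\big].\tag{7}$$

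*Part (a).* The site nearest to $\phi(u)$ has $\Delta\le\pi/Q<a$, so it lies in arc $\lambda(u)$. By (7), its offset is at most $\pi a/4<a$. All its points therefore precede the true neighbours.

*Every cloud point has rank at most $P_{\lambda(u)+1}$.* A cloud point has offset at most $r/a$, so it suffices to count all points with offset at most $r/a$. The ray and cloud points among them lie in $B(r/a^2)$, and so number at most $a^{-2d'}rP_0$. By (7), the sites among them have $\Delta\le\pi r/(2a^2R)$, which is less than $a$ if $c<a^3/2$. These sites all lie in arc $\lambda(u)$, and there are at most $rQ/(a^2R)+1\le6r/a^4$ of them. The total is at most
$$a^{-2d'}rP_0+12a^{-4}rP_{\lambda(u)}\le brP_{\lambda(u)}=P_{\lambda(u)+1}.$$

*Points with offset at most $\eta$ have rank at most $P_0$.* By (7) and regularity, every site has offset at least $2a^2R/(\pi Q)>a^4/8$. So if $\eta\le a^4/8$, only cloud points can have offset at most $\eta$. Each does so with probability at most $C_j\eta/(ar)$, where $C_j$ depends only on $j$. Their expected number is at most $C_j\eta P_0/a$. By Markov's inequality, we can fix $\eta$ so that, with probability at least $1-\delta/3$, their number is at most $P_0$ in all $M$ indices.

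*Part (b).* Given $|J|\le j$, choose a $j$-dimensional subspace containing $u_l$ for all $l\in J$. If a cloud point's projection onto this subspace has length at most $a\eta$, then its offset is at most $\eta$ in all these indices. This condition describes two caps on the sphere, of probability $\Omega((a\eta/r)^j)$. The number of independent draws landing in the caps is binomial with mean $\Omega(r^{d'-j})$, which tends to infinity. For large $N$, Chebyshev's inequality shows that, with probability at least $1-\delta/3$, it is at least half its mean for all of the at most $2^M$ sets $J$. Each draw contributes $k$ points, which gives (b).

So (a) and (b) hold with probability at least $1-\delta$ over the cloud and the directions. By averaging, some fixed cloud achieves this probability over the directions alone. ∎

The proof allows arbitrary tie-breaking. Repeated points are not essential: separating them very slightly within their spheres only resolves ties, except on an event of arbitrarily small probability. The instance can also be embedded in any higher ambient dimension.

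For the next two proofs, apply Lemma 3 with uniform $\mu$, so that the instance does not depend on $F$. The level vector $\lambda=(\lambda_1,\dots,\lambda_M)$ is uniform on $\{0,\dots,h-1\}^M$. Define the monotone function
$$G(y)=F(P_{y_1},\dots,P_{y_M}),\qquad y\in\{0,\dots,h\}^M.$$
Let $\lambda^J$ equal 0 on $J$ and $\lambda_l+1$ at each $l\notin J$. Call $\lambda$ *beaten* if $G(\lambda^J)\le G(\lambda)$ for some $|J|\le j$.

Suppose (a) and (b) hold and $\lambda$ is beaten. The true neighbours then score at least $G(\lambda)$, and the points from (b) score at most $G(\lambda^J)$. Hence $C_F=\Omega(kN^{e(j,h)})$.

Let $\sigma$ add 1 modulo $h$ to every coordinate. Note that $\sigma\lambda=\lambda^J$ for $J=\{l:\lambda_l=h-1\}$.

**Proof of Theorem 4.** Call $\lambda$ *balanced* if no value occurs in it more than $j$ times. The balanced vectors have total probability $\beta$ and split into orbits of $\sigma$, each of size $h$. In each orbit, a vector maximizing $G$ satisfies $G(\sigma\lambda)\le G(\lambda)$, and so is beaten. Thus $\lambda$ is beaten with probability at least $\beta/h$.

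Now let $F$ be symmetric and $\lambda$ balanced. Reorder the coordinates so that $\lambda_1\ge\dots\ge\lambda_M$, and let $J$ consist of the first $\min(j,M)$ of them. Balance gives $\lambda_l+1\le\lambda_{l-j}$ for $l>j$. So a permutation of $\lambda^J$ is coordinatewise at most $\lambda$, and every balanced vector is beaten.

In both cases, subtract the failure probability $\delta$ of Lemma 3. ∎

**Proof of Theorem 5.** Put $\delta'=\delta/4$, $\ell=\sqrt{M\ln(1/\delta')/2}$, $h=\lceil\sqrt M\rceil$ and $j=\lfloor\sqrt M+3\ell\rfloor$. Then $j+h-1\le2\sqrt M+3\ell\le\kappa$. If $j\ge d'$, the claim follows from $C_F\ge k$. Otherwise apply Lemma 3 with failure probability $\delta'$.

We use the bounded differences inequality (McDiarmid, 1989). It states that if $f$ is a function of $M$ independent variables, and changing one variable changes $f$ by at most 1, then each of $\Pr(f\ge\mathbb Ef+v)$ and $\Pr(f\le\mathbb Ef-v)$ is at most $e^{-2v^2/M}$ for $v\ge0$.

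Let $g$ be the least value with $\Pr(G(\lambda)\le g)\ge\delta'$. Let $A$ be the set of level vectors with $G\le g$, and let $f$ be the Hamming distance to $A$. Since $\Pr(f=0)\ge\delta'$, the inequality gives $\mathbb Ef\le\ell$. As $\sigma\lambda$ is also uniform, each of the following fails with probability at most $\delta'$:

- $G(\lambda)\ge g$;
- $\sigma\lambda$ differs from some $y\in A$ in at most $2\ell$ coordinates;
- at most $\sqrt M+\ell$ coordinates of $\lambda$ equal $h-1$.

Suppose all three hold, and let $J$ be the union of these two sets of coordinates. Then $|J|\le j$ and $\lambda^J\le y$ coordinatewise. So $G(\lambda^J)\le g\le G(\lambda)$, and $\lambda$ is beaten. The total failure probability is at most $4\delta'$, and (2) gives the stated exponent. ∎

**Proof of Theorem 6.** Apply Lemma 12 with $\delta=\epsilon/(4M)$. Let $\mathcal E$ be the intersection of all the $\mathcal G_l$ with the event of Lemma 11. Then $\Pr(\mathcal E)\ge1-3\epsilon/4$, and every $T_l\ge1$ on $\mathcal E$. We claim that for each point $p$, with $s=s_p$,
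$$\Pr\Big(\mathcal E,\ \prod_l\rho_l(p)\le\prod_lT_l\Big)=\tilde O\big(s^{-d'}N^{\alpha(M)}\big).\tag{8}$$

This is trivial if $s\le1$, so let $s>1$. On the event in (8), round each $\rho_l(p)/T_l$ up to an integer power of two, $K_l\in[1/n,2n]$. There are $O(\log^Mn)$ possible vectors $(K_l)$. Each has $\prod_lK_l\le2^M$, and each has some number $j\ge1$ of entries that are at most 1.

Fix such a vector. The events $\mathcal G_l\cap\{\rho_l(p)\le K_lT_l\}$ are independent, and we bound their joint probability in two ways.

- Apply (4) with $K=1$ to the $j$ small entries and ignore the others. This gives $(16\Lambda/s)^j$.
- Apply (5) to the small entries and (4) to the others. This gives at most $(32\Lambda)^MN^{j\theta}s^{-jd'-(M-j)}$.

The joint probability is therefore at most
$$(32\Lambda)^Ms^{-d'}\min\Big\{s^{d'-j},\ N^{j\theta}s^{-(j-1)d'-(M-j)}\Big\}.$$
If $j\ge d'$, the minimum is at most 1. Otherwise its first term increases with $s$ and its second does not. They agree at $s=N^{\theta/(d'-2+M/j)}$, where both equal $N^{e(j,M/j)}$. So the minimum is at most $N^{\alpha(M)}$, which proves (8).

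Summing (8) over $p$ gives $\mathbb E[U_F\mathbf 1_{\mathcal E}]=\tilde O(kN^{\alpha(M)})$. Markov's inequality with failure probability $\epsilon/4$, together with Lemma 11, completes the proof. ∎

**Proof of Corollary 7.** We first show that some $j\le\lceil\sqrt M\rceil$ attains $\alpha(M)$. If $d'\le2$, only $j=1$ is allowed. If $d'>2$, the derivative of $e(j,M/j)$ in $j$ has the sign of $d'M-2Mj-(d'-2)j^2$, which is nonpositive for $j\ge\sqrt M$.

For this $j$ and any $M_0\le M-\sqrt M$, we have $\lceil M_0/j\rceil\le(M_0+j-1)/j\le M/j$. Since $e(j,h)$ decreases in $h$, Theorem 4 gives the first claim. The second follows directly from Theorems 4 and 6.

For fixed $M$ and $d'\to\infty$,
$$e(j,M/j)=1-\frac{j+M/j-1}{d'}+O_M(d'^{-2}).$$
If $M$ is a square, $j=\sqrt M$ is the unique minimizer of $j+M/j$. It therefore attains $\alpha(M)$ for large $d'$, and it divides $M$. ∎

**Proof of Theorem 8.** *Upper bound.* By (3), there is a deterministic $t=O(zkN^\theta)$ such that all $T_l\le t$ with probability at least $1-\epsilon/4$. Suppose this holds and $p$ is counted by $U_F$. Then some composite index $I$ has $\max_{l\in I}\rho_l(p)\le\max_{l\in I}T_l$. Let $l\in I$ maximize $T_l$, and let $l'$ be another member of $I$. Since $\rho_l(p)\le T_l$, we have $x_l(p)\le z$. We also have $\rho_{l'}(p)\le t$.

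Now fix any pair $l\ne l'$ and condition on $u_{l'}$ alone. This determines the set of at most $t$ points with $\rho_{l'}\le t$. By (1), the expected number of them with $x_l\le z$ is
$$O\big(zk(t/k)^\theta\big)=O\big(z^2kN^{\theta^2}\big).$$
Sum over the pairs, and apply Markov's inequality with failure probability $\epsilon/4$. Since $z^2=O(\log2k)$, Lemma 11 gives the claim.

*Lower bound.* Apply Lemma 3 with $j=1$, $h=2$ and $\delta=1/20$, noting that $e(1,2)=\theta^2$. The number $X$ of level-1 indices in a composite index is binomial with parameters $m$ and $\mu_1$. Choose $\mu_1$ so that $\Pr(X\ge1)^L=1/2$. Conditioning on the position of the first success shows that $\Pr(X\ge2)\le\Pr(X\ge1)^2$. So, with probability
$$\Pr(X\ge1)^L-\Pr(X\ge2)^L\ge1/4,$$
every composite index has a level-1 member and some composite index has exactly one.

With probability at least $1/5$, (a) and (b) hold as well. By (a), the true neighbours then have scores greater than $P_1$. Apply (b) with $J$ consisting of that single level-1 member. This gives $\Omega(kN^{\theta^2})$ points with score at most $P_1$. ∎

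**Proof of Theorem 9.** Subtree sizes let us compute any $\rho_l(p)$ or $S_l(\tau)$ in $O(\log n)$ time from the stored projections. In each round, advance every simple index by one point, compute the scores of newly seen points, and insert them into a heap.

After $t$ rounds, every unseen point has score at least $F(t+1,\dots,t+1)$, so heap entries up to this score can be released in order. Once they have been released, the search can also stop if $F(t+1,\dots,t+1)$ exceeds the current threshold of Algorithm 1.

For both rules, $F(t+1,\dots,t+1)>F(T_1,\dots,T_M)$ as soon as $t\ge\max_lT_l$. On the events used to prove Theorems 6 and 8, there are thus $\tilde O(kN^\theta)$ rounds, with $O(\log n)$ amortized work each. Projecting the query costs $O(d)$, as does computing the distance to each retrieved point. ∎

**Proof of Theorem 10.** Use the event $\mathcal E$ from the proof of Theorem 6. On $\mathcal E$, the box with $T_l\le t_l<2T_l$ for all $l$ contains every true neighbour. By (4) with $K=2$ and independence, the expectation of its size times $\mathbf 1_{\mathcal E}$ is at most
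$$\sum_p\min\{1,(32\Lambda/s_p)^M\}\le(32\Lambda)^MN^{\max(0,1-M/d')}\sum_ps_p^{-d'}=\tilde O\big(kN^{\max(0,1-M/d')}\big).$$
Apply Markov's inequality with failure probability $\epsilon/4$. Only $O(\log^Mn)$ boxes are retrieved before this one, and none of them is larger. ∎
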